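# THE SIZE OF GUARANTEED BOUNDING TREES FOR MONOTONE MULTISTAGE STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maggioni and Pflug use first-order stochastic dominance to enclose the value of a multistage stochastic program between its values on two finite trees. We determine how large such trees must be. We consider $T$ scalar random parameters and require the trees to give valid bounds, at most $\epsilon$ apart, for every cost with values in $[0,1]$ that is nondecreasing in these parameters. For a stationary Gaussian process with absolutely summable covariances and positive spectral density, and for fixed $\epsilon\in(0,1)$, the least number $N$ of scenarios satisfies
$$N^{1/T}\sim\Big(\frac12+\frac1e\Big)\frac{\sigma}{\tau}\,\frac{\sqrt{\pi eT/2}}{\Phi^{-1}((1+\epsilon)/2)}\qquad(T\to\infty).$$
Here $\sigma^2$ is the one-step prediction variance and $\tau^2$ is the long-run variance. With $\sigma/\tau=1$, the formula also gives the exact worst case over all totally monotone processes. The term $1/2$ comes from the upper tree and is forced by nonanticipativity. The term $1/e$ comes from the lower tree. In the Gaussian case, if the lower tree is obtained by rounding the process down stage by stage, exponentially more scenarios are needed.

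**Key words.** bounds, first-order stochastic dominance, scenario trees, total monotonicity, causal coding, multistage stochastic programs

**AMS subject classifications.** 90C15, 60E15, 94A34

## 1. Introduction

We study the multistage problem
$$v(P):=\inf\{\mathbb E[Q(x_0,\dots,x_T,\xi)]:\ x_t\lhd\mathcal F_t,\ x_t\in\mathbb X_t\}.\tag{1.1}$$
The process $\xi=(\xi_1,\dots,\xi_T)$ has distribution $P$. Its history $\xi^t=(\xi_1,\dots,\xi_t)$ generates $\mathcal F_t$, and $\lhd$ denotes measurability. Each $\xi_t$ lies in a real interval $\Xi_t$ with possibly infinite endpoints $L_t,U_t$.

We call (1.1) a *monotone program* if the $\mathbb X_t$ are nonempty Borel subsets of Euclidean spaces and $Q$ is a Borel function with values in $[0,1]$ that is nondecreasing in $\xi\in\prod_t[L_t,U_t]$. Integer decisions and failure probabilities are thus allowed.

A *tree* is a finite scenario tree whose stage-$t$ nodes carry values in $[L_t,U_t]$. Siblings may carry equal values, and decisions are attached to nodes. We call $\underline P$ a *lower tree* and $\overline P$ an *upper tree* if
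$$v(\underline P)\le v(P)\le v(\overline P)\tag{1.2}$$
for every monotone program. The *gap* of the pair is the supremum of $v(\overline P)-v(\underline P)$ over these programs. Our aim is to find $N_T(P,\epsilon)$, the least $N$ for which some pair with at most $N$ scenarios in each tree has gap at most $\epsilon$.

**Review of existing literature.** Maggioni and Pflug [13, section 3.1] dissect the range of $\xi$ into rectangles and move the mass of each rectangle to its highest or its lowest corner. Their lower bound assumes that the cost is monotone in the decisions as well. They introduce totally monotone processes and observe numerically that the gap shrinks as the trees become bushier. They do not ask how many scenarios are necessary. A recent survey of bounding methods is [14].

*Two-stage programs.* Without decisions, the question is related to integrating a monotone function of $T$ variables from $N$ values. Papageorgiou [17] places the optimal error between constant multiples of $T^{-1}N^{-1/T}$ and $TN^{-1/T}$. Hinrichs, Novak, and Woźniakowski [5] show, by estimating volumes of orthants, that it is at least $(1-2^{-T}N)/2$; see also [11]. At fixed accuracy, these estimates put $N^{1/T}$ between a constant and a multiple of $T$. They do not involve a filtration.

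*Multistage programs.* Pflug and Pichler [18] construct trees with $O(\epsilon^{-T})$ scenarios at nested distance $\epsilon$ from a scalar process, with constants that depend on $T$ and on the regularity of the process. This controls Lipschitz costs but does not give (1.2). In information theory, causal quantization is known to be less efficient than unrestricted quantization [12, 16], while tree codes with a noncausal encoder avoid this loss [8]. Those results concern average distortion. Here one needs exact domination, and the two trees must be close to each other.

**The novelty of our approach.** We find the exact growth of $N_T(P,\epsilon)^{1/T}$ under the following assumption.

*Assumption G.* The process $(\xi_t)$ is centered, stationary, and Gaussian. Its covariances $c_k$ are absolutely summable, and $f(\omega)=\sum_{k\in\mathbb Z}c_ke^{ik\omega}$ is positive everywhere.

With $\Phi$ the standard normal distribution function, put
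$$\sigma^2=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log f\Big),\qquad \tau^2=f(0),\qquad b(\epsilon)=\frac{\sqrt{\pi e/2}}{\Phi^{-1}((1+\epsilon)/2)}.$$
We say that a tree is *obtained by rounding down* if its scenarios are distributed as some $(\mathcal F_t)$-adapted process $X\le\xi$. The lowest-corner trees of [13] are of this kind.

**THEOREM 1.1.** *Under Assumption G, for every fixed $\epsilon\in(0,1)$,*
$$\lim_{T\to\infty}\frac{N_T(P,\epsilon)^{1/T}}{\sqrt T}=\Big(\frac12+\frac1e\Big)\frac\sigma\tau\,b(\epsilon).\tag{1.3}$$
*If only lower trees obtained by rounding down are admitted, the corresponding limit inferior is at least $(\sigma/\tau)\,b(\epsilon)$.*

Since $(1/2+1/e)^{-1}>1.15$, every choice of rectangles loses a factor of at least $1.15^T$ for large $T$.

Let $P_0$ be the law of independent standard normal variables. It is the hardest totally monotone process (see Definition 2.2).

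**THEOREM 1.2.** *For all $T\geq1$, all $\epsilon\in(0,1)$, and all totally monotone $P$, we have $N_T(P,\epsilon)\le N_T(P_0,\epsilon)$. Equality holds for independent uniform variables on $[0,1]$. Hence the worst case over totally monotone processes obeys (1.3) with $\sigma/\tau=1$. Moreover, for all $T\ge1$ and $0<\epsilon<1/11$,*
$$\Big(\frac{\sqrt T}{11\epsilon}\Big)^T\le N_T(P_0,\epsilon)\le\Big(\frac{\pi\sqrt T}{\epsilon}\Big)^T.\tag{1.4}$$

*Remark (risk aversion).* For $0\le\alpha<1$, we have $(1-\alpha)\,AV@R_\alpha(Q)=\min_{q\in[0,1]}\mathbb E[(1-\alpha)q+(Q-q)_+]$. Appending $q$ to $x_0$ gives a monotone program. A pair with gap $\epsilon$ therefore also encloses the optimal average value-at-risk, within $\epsilon/(1-\alpha)$.

Section 2 treats totally monotone processes. Section 3 proves that the stated numbers of scenarios are necessary. Section 4 constructs the optimal trees, and section 5 estimates their gap. Section 6 evaluates the formula for autoregressive demand, and section 7 concludes.

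## 2. Bounding totally monotone processes

The law of a process with finitely many paths is regarded as the tree whose nodes are its histories. We write $d_{TV}(P',P'')=\sup_A|P'(A)-P''(A)|$.

**LEMMA 2.1.** *Let $X$ and $Y$ be processes with finitely many paths in $\prod_t[L_t,U_t]$.*

(i) *If $X$ is $(\mathcal F_t)$-adapted and $X\ge\xi$, then its law is an upper tree.*

(ii) *Let $\eta$ be independent of $Y$. If a process of the form $\xi'_t=\psi_t(Y^t,\eta)$ has law $P$ and satisfies $\xi'\ge Y$, then the law of $Y$ is a lower tree.*

(iii) *The values of a monotone program under the laws of $X$ and $Y$ differ by at most the total variation distance of these laws.*

*Proof.* (i) A tree policy composed with $X$ is feasible in (1.1), and replacing $X$ by $\xi$ in the last argument of $Q$ does not increase the cost.

(ii) Let $x(\cdot)$ be a policy for $P$. For each fixed $\eta$, the decisions $x(\xi')$ form a policy on the tree. Thus the tree value is at most $\mathbb E\,Q(x(\xi'),Y)\le\mathbb E\,Q(x(\xi'),\xi')$.

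(iii) Extend a policy for one tree arbitrarily to the nodes of the other. Its cost is then a single function of the path, with values in $[0,1]$. □

### 2.1. Reduction to independent data

**DEFINITION 2.2** ([13]). *A process is totally monotone if its conditional distribution functions $F_t(\cdot\,|u^{t-1})$ can be chosen so that $F_t(a|u^{t-1})$ is nonincreasing in $u^{t-1}\in\Xi_1\times\dots\times\Xi_{t-1}$ for all $a$ and $t$.*

Even for such processes, lowest corners need not give a lower tree for all monotone programs.

*Example 1.* Let $\xi_1$ be uniform on $[0,1]$. Given $\xi_1$, let $\xi_2$ be uniform on the half of $[0,1]$ that contains $\xi_1$. Take $x_1\in\{0,1\}$ and $Q=x_1/2+(1-x_1)\mathbb 1_{\xi_2\ge1/2}$. Then $v(P)=1/4$.

Now use an odd number $m$ of equal intervals for $\xi_1$, and the two halves for $\xi_2$. Both decisions cost $1/2$ at the middle node. The lowest-corner tree therefore has value $1/4+1/(4m)>v(P)$.

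The remedy is to discretize conditional quantiles, using the standard construction [15].

**PROPOSITION 2.3.** *If $P$ is totally monotone, then $N_T(P,\epsilon)\le N_T(P_0,\epsilon)$.*

*Proof.* For $z\in\mathbb R^T$, define recursively
$$g_t(z^t)=F_t^{-1}\big(\Phi(z_t)\,\big|\,g_1(z^1),\dots,g_{t-1}(z^{t-1})\big).$$
If $z^t$ has an entry $-\infty$, put $g_t=L_t$. If it has an entry $+\infty$ but no entry $-\infty$, put $g_t=U_t$. By total monotonicity and induction, $g$ is nondecreasing. Hence $Q(x,g(z))$ defines a monotone program for $P_0$.

We claim that its value is $v(P)$. Take uniform variables $\eta_t$ on $[0,1]$, independent of each other and of $\xi$, and set
$$Z_t=\Phi^{-1}\big((1-\eta_t)F_t(\xi_t-|\xi^{t-1})+\eta_tF_t(\xi_t|\xi^{t-1})\big).$$
This is the distributional transform [19]: given $(\xi^{t-1},\eta^{t-1})$, the argument of $\Phi^{-1}$ is uniform, and the corresponding quantile is almost surely $\xi_t$. Thus $Z\sim P_0$ and $\xi=g(Z)$. Every policy based on $\xi$ is a policy based on $Z$. Conversely, a policy based on $Z$ is a policy based on $\xi$ for each fixed $\eta$. Averaging over $\eta$ proves the claim.

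Given a pair of trees for $P_0$, keep the nodes and probabilities and apply $g$ to the values. By the claim, this gives a pair for $P$ whose gap is no larger. □

A continuous, strictly increasing change of scale in each coordinate maps the monotone programs bijectively onto each other, so it preserves $N_T$. In particular, $P_0$ is equivalent to the uniform law on $[0,1]^T$.

### 2.2. Explicit trees

Let $\xi$ be uniform on $[0,1]^T$. Split $[0,1]$ into consecutive intervals of lengths $p_1,\dots,p_n$, and round each $\xi_t$ down or up to an endpoint. Lemma 2.1 shows that this gives a lower and an upper tree. In part (ii), $\eta_t$ is the relative position of $\xi_t$ within its interval.

With equal lengths, the cost $\mathbb 1_{\max_t\xi_t=1}$ gives a gap of at least $1-(1-1/n)^T$. Thus $n$ has to grow linearly in $T$.

We use instead the squared-sine profile, which is familiar from the minimization of Fisher information [1] and from high-dimensional rounding [9].

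*Proof of (1.4).* Let $p_i=\frac2{n+1}\sin^2\frac{\pi i}{n+1}$. The vector $(\sqrt{p_i})$ is a unit eigenvector of the adjacency matrix of a path, with eigenvalue $2\cos\frac\pi{n+1}$. The two one-stage laws therefore have Hellinger affinity $\sum_{i<n}\sqrt{p_ip_{i+1}}=\cos\frac\pi{n+1}$. Affinities multiply over independent stages, so
$$d_{TV}(\underline P,\overline P)\le\Big(1-\cos^{2T}\frac\pi{n+1}\Big)^{1/2}\le\frac{\pi\sqrt T}{n+1}.$$
Lemma 2.1(iii) with $n=\lfloor\pi\sqrt T/\epsilon\rfloor$ gives the upper estimate.

For the lower estimate, work with $\xi\sim P_0$. Here and below, put $s(u)=\sum_tu_t$, with $s(u)=-\infty$ whenever some entry is $-\infty$.

An upper tree with $N$ scenarios dominates $P_0$ in the first-order sense. By Strassen's theorem [20], its path $X$ can be coupled with $\xi$ so that $X\ge\xi$. Let $a=\min\{1,\sqrt{2\pi T}N^{-1/T}/e\}$. If $s(X)-s(\xi)\le a\sqrt T$, then $\xi$ lies in one of at most $N$ simplices of volume $(a\sqrt T)^T/T!$. The density is at most $(2\pi)^{-T/2}$, so this event has probability at most $(T/e)^T/T!\le1/e$.

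Consider the cost $Q(u)=\min\{1,(1+s(u)/\sqrt T)_+/3\}$. Outside the preceding event, $Q(X)-Q(\xi)\ge a/3$ whenever $|s(\xi)|\le\sqrt T$. The gap is therefore at least
$$\frac a3\big(2\Phi(1)-1-e^{-1}\big)\ge\frac a{10}\ge\frac1{11}\min\{1,\sqrt TN^{-1/T}\}.\qquad\square$$

This proves Theorem 1.2, apart from its reference to (1.3).

## 3. Bounding the number of scenarios from below

Assumption G is in force in sections 3–5. Let $\Sigma$ be the covariance matrix of $\xi$, let $K=\Sigma^{-1}$, and let $\varphi$ be the density. We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones.

The eigenvalues of $\Sigma$ lie between $\min f$ and $\max f$, and hence in a fixed interval $[1/\lambda,\lambda]$. Szegő's theorem [4] states that $(\det\Sigma)^{1/T}\to\sigma^2$. Summability of the covariances gives $|\Sigma\mathbf 1-\tau^2\mathbf 1|=o(\sqrt T)$, and therefore
$$\mathbf 1^\top\Sigma\mathbf 1/T\to\tau^2,\qquad \mathbf 1^\top K\mathbf 1/T\to\tau^{-2}.\tag{3.1}$$

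Given $\mathcal F_{t-1}$, the variable $\xi_t$ has a normal density $\varphi_t$ with variance in $[1/\lambda,\lambda]$. The standardized innovations $Z_t$ are independent standard normal variables, and $\xi^\top K\xi=\sum_tZ_t^2$.

Call a path *typical* if $|\xi^\top K\xi-T|\le T^{2/3}$ and $\max_t|Z_t|\le\log T$. This has probability tending to one. Uniformly over typical paths,
$$\varphi(\xi)=\prod_t\varphi_t(\xi_t)=V^{-T}e^{o(T)},\qquad V:=\sigma\sqrt{2\pi e}.\tag{3.2}$$

Fix $\beta>0$ and put $h=\beta/\sqrt T$. We consider trees with at most $(V/h)^T$ scenarios, which is roughly the number of cubes of side $h$ needed to cover the typical paths. For fixed $a\in\mathbb R$, we test the trees on the set
$$A=\{u\in[-\infty,\infty]^T:\ s(u)\ge a\sqrt T\}.$$
All error terms in this section are uniform over the trees and policies considered.

### 3.1. Lower trees

The first estimate is a volume argument in the spirit of [5].

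**LEMMA 3.1.** *A lower tree with at most $(V/h)^T$ scenarios satisfies*
$$\underline P(A)\le1-\Phi\big((a+\beta/e)/\tau\big)+o(1).$$

*Proof.* Let $A'$ be the union of the orthants $\{u\ge y\}$ over the scenarios $y\in A$. Its indicator is a monotone cost, so $\underline P(A)\le\underline P(A')\le P(A')$.

Fix $\delta\in(0,1)$ and let $w=(1-\delta)Th/e$. If $\xi\in A'$ and $s(\xi)\le a\sqrt T+w$, then $\xi$ lies in a simplex $\{u\ge y:\ s(u-y)\le w\}$ for some scenario $y\in\mathbb R^T$. Each such simplex has volume $w^T/T!\le((1-\delta)h)^T$. By (3.2), the typical paths in all these simplices have total probability at most $(1-\delta)^Te^{o(T)}$. Hence
$$P(A')\le\mathbb P\big(s(\xi)>a\sqrt T+w\big)+o(1).$$
Use $Th=\beta\sqrt T$ and (3.1), and let $\delta\downarrow0$. □

### 3.2. Upper trees

For upper trees, nonanticipativity replaces $1/e$ by $1/2$. The next lemma is a one-sided, high-probability counterpart of the causal coding bounds of [12, 16].

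**LEMMA 3.2.** *Fix $\delta\in(0,1)$. Let $S\subset\mathbb R^T$ have at most $(V/h)^T$ points, and let $X$ be an $(\mathcal F_t)$-adapted process with finitely many paths in $[-\infty,\infty]^T$. Then the event*
$$\mathcal E=\{X\in S,\ X\ge\xi,\ s(X-\xi)\le(1-\delta)Th/2\}$$
*has probability $o(1)$, uniformly in $S$ and $X$.*

*Proof.* Replace $X_t$ by $+\infty$ whenever $X_t<\xi_t$. This does not change $\mathcal E$, and now $R_t:=X_t-\xi_t\ge0$ everywhere. Put $c=T^{-1/4}$ and $p_t(x)=\mathbb P(X_t=x|\mathcal F_{t-1})$. For finite $x$, let
$$m_t(x)=\max_{[x-c,x]}\varphi_t .$$
Set $\ell_t=\min\{c,\,p_t(X_t)/m_t(X_t)\}$ if $X_t$ is finite, and $\ell_t=c$ otherwise. This is an effective length of the cell that contains $\xi_t$.

For $0\le r\le c$, we have $\mathbb P(R_t\le r|\mathcal F_{t-1},X_t)\le r/\ell_t$. Consequently,
$$\mathbb E[\min\{R_t,c\}|\mathcal F_{t-1},X_t]\ge\int_0^{\ell_t}(1-r/\ell_t)\,dr=\ell_t/2 .$$
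The adapted variables $d_t=\min\{R_t,c\}-\ell_t/2$ thus satisfy $|d_t|\le c$ and $\mathbb E[d_t|\mathcal F_{t-1}]\ge0$. Chebyshev's inequality, applied to their martingale part, gives
$$\mathbb P\Big(\sum_td_t<-\delta Th/4\Big)\le\frac{16c^2}{\delta^2\beta^2}\to0.$$
After discarding a set of probability $o(1)$ from $\mathcal E$, we may therefore assume that $\xi$ is typical and that
$$\sum_t\ell_t\le(1-\delta/2)Th.\tag{3.3}$$

Call a stage *exceptional* if $R_t>c$ or $\ell_t=c$. There are at most $2Th/c=O(T^{3/4})$ exceptional stages. At any other stage, $\xi_t\in[X_t-c,X_t]$, and so
$$p_t(X_t)=\ell_tm_t(X_t)\le\ell_t\varphi_t(\xi_t)\,e^{c\sqrt\lambda\log T}.$$
At an exceptional stage we use
$$p_t(X_t)\le\ell_t\max\{1/c,\sup\varphi_t\}\le\ell_t\varphi_t(\xi_t)\,e^{O(\log^2T)}.$$
Multiply these bounds. By (3.2), (3.3), and the inequality of arithmetic and geometric means,
$$\prod_tp_t(X_t)\le\chi:=\big((1-\delta/2)h/V\big)^Te^{o(T)},\tag{3.4}$$
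where $\chi$ is deterministic.

For fixed $y$, successive conditioning gives
$$\mathbb E\prod_t\frac{\mathbb 1_{X_t=y_t}}{p_t(y_t)}\le1\qquad(0/0:=0).$$
Hence the probability that $X=y$ and (3.4) holds is at most $\chi$. Summing over $y\in S$ gives at most $(1-\delta/2)^Te^{o(T)}$, which tends to zero. □

An upper tree is not assumed to come from an adapted rounding of $\xi$. A suitable program shows that it is nevertheless subject to the same restriction.

**LEMMA 3.3.** *An upper tree with at most $(V/h)^T$ scenarios satisfies*
$$\overline P(A)\ge1-\Phi\big((a-\beta/2)/\tau\big)-o(1).$$

*Proof.* Let $S$ be the set of scenarios of $\overline P$ outside $A$. At each stage $t\ge1$, let the decision $x_t$ be one of the finitely many stage-$t$ values of the tree, coded by integers if necessary. Put
$$Q(x,\xi)=\begin{cases}0&\text{if }(x_1,\dots,x_T)\in S\text{ and }\xi_t\le x_t\text{ for all }t,\\1&\text{otherwise.}\end{cases}$$
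This is a monotone program. On the tree, choosing the value of the current node shows that $v(\overline P)\le\overline P(A)$.

Now let $X$ be any policy for $P$. If its cost is zero, then $X\in S$ and $X\ge\xi$, so $X$ is finite and $s(X)<a\sqrt T$. Thus either $s(\xi)<a\sqrt T-(1-\delta)Th/2$, or the event of Lemma 3.2 occurs for $S\cap\mathbb R^T$. It follows that
$$v(P)\ge1-\Phi\big((a-(1-\delta)\beta/2)/\tau\big)-o(1).$$
Use $v(P)\le v(\overline P)$ and let $\delta\downarrow0$. □

**PROPOSITION 3.4.** *A pair of lower and upper trees with at most $(V/h)^T$ scenarios each has gap at least*
$$2\Phi\Big(\Big(\frac12+\frac1e\Big)\frac\beta{2\tau}\Big)-1-o(1).$$
*If the lower tree is obtained by rounding down, the gap is at least $2\Phi(\beta/(2\tau))-1-o(1)$.*

*Proof.* Use the cost $\mathbb 1_A$. The first claim follows from Lemmas 3.1 and 3.3 with $a=(1/2-1/e)\beta/2$.

For the second claim, let $X\le\xi$ generate the lower tree. On the event $X\in A$, the path $X$ is finite. Lemma 3.2, applied to $-\xi$ and $-X$, therefore gives $\underline P(A)\le1-\Phi((a+\beta/2)/\tau)+o(1)$. Take $a=0$. □

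*Remark.* The lower tree and the gap were tested only on costs without decisions. Proposition 3.4 therefore still holds if, as in [13], the lower bound is required only for costs that are also monotone in $x$.

## 4. Construction of optimal upper and lower trees

The two trees will share all their finite scenarios, which lie on a randomly shifted grid of mesh $h$. The upper tree rounds $\xi$ up, by $h/2$ on average. The lower tree is weighted so that adding independent, nearly exponential noise of mean about $h/e$ reproduces most of $P$.

### 4.1. Small perturbations

We first show that centered noise of order $h$ is almost undetectable. Part (i) is the usual second-moment calculation for Gaussian mixtures [7].

**LEMMA 4.1.** *Fix $M$ and $C$. Let $D$ be independent of $\xi$ and have independent centered coordinates, each confined to an interval of length $Mh$. Let*
$$r(u)=\mathbb E\,\varphi(u-D)/\varphi(u)=\mathbb E\exp\big(u^\top KD-D^\top KD/2\big).$$

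(i) *We have $\mathbb E(r(\xi)-1)^2\to0$. In particular, the total variation distance between the laws of $\xi+D$ and $\xi$ tends to zero.*

(ii) *We have $|\nabla\log r(u)|=O(T^{-1/2})$ uniformly for $|u|\le C\sqrt T$.*

*Proof.* Note that $|D|\le M\beta$ and $\mathbb E\,r(\xi)=1$. Let $D'$ be an independent copy of $D$. Gaussian integration and Hoeffding's lemma [6] give
$$\mathbb E\,r(\xi)^2=\mathbb E\exp(D^\top KD')\le\mathbb E\exp\big(M^2h^2|KD'|^2/8\big)=1+O(1/T).$$
This proves (i).

For (ii), we have $\nabla\log r(u)=K\,\mathbb E_uD$. Here $\mathbb E_u$ refers to the law of $D$ reweighted by $e^{\psi}$, where $\psi(d)=u^\top Kd-d^\top Kd/2$.

Condition on all coordinates except $D_t$. As a function of $d_t$, the exponent $\psi$ varies by at most $Mh(|(Ku)_t|+\lambda M\beta)$. Consider the mean of $D_t$ under the weight $e^{q\psi}$, for $0\le q\le1$. It vanishes at $q=0$, and its derivative in $q$ is the covariance of $D_t$ and $\psi$. Hence
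$$|\mathbb E_uD_t|\le M^2h^2\big(|(Ku)_t|+\lambda M\beta\big).$$
Therefore $|\mathbb E_uD|=O(h^2\sqrt T)=O(T^{-1/2})$. □

### 4.2. The common scenarios

Fix $\delta\in(0,1)$ and define $\nu$ by $1/\nu=1/e+\delta$. Let $W_1,W_2,\dots$ be independent with density
$$k(w)=\frac{\nu e^{-\nu w}}{1-e^{-\nu M}},\qquad 0\le w<M.$$
Their mean $\mu$ is at most $1/e+\delta$. As $M\to\infty$, we have $\mathbb E\log k(W_1)\to\log\nu-1<0$. Fix an integer $M$ for which $\mathbb E\log k(W_1)=-2\gamma<0$. From now on, $D=h(W-\mu\mathbf 1)$, and $r$ is the corresponding function of Lemma 4.1. Constants may depend on $\beta$, $\delta$, $M$, and the process.

Put $\theta=h/T$, $t_0=\lceil\sqrt T\rceil$, and $\Gamma=(\theta\mathbb Z)^T$. Let $\lfloor\cdot\rfloor_\theta$ round each coordinate down to $\theta\mathbb Z$. Since $\theta\sqrt T=\beta/T$, we have, uniformly,
$$\varphi(u')=(1+o(1))\varphi(u)\quad\text{if }|u|=O(\sqrt T)\text{ and }\max_t|u_t'-u_t|\le2\theta.\tag{4.1}$$

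Let $p_-$ be the probability mass function of $\lfloor\xi-\mu h\mathbf 1\rfloor_\theta$, and let
$$B=\{y\in\Gamma:\ y^\top Ky\le T+T^{3/4},\ r(y)\le1+\delta\}.$$
The point $\lfloor\xi-\mu h\mathbf 1\rfloor_\theta$ is at distance $O(1)$ from $\xi$. Typicality and the two parts of Lemma 4.1 therefore give $p_-(B)\to1$.

For large $T$, the disjoint cubes $y+[0,\theta)^T$, $y\in B$, lie in the ellipsoid $\{u^\top Ku\le T+2T^{3/4}\}$. Its volume is $V^Te^{o(T)}$, so $\#B\le(V/\theta)^Te^{o(T)}$.

For every history $y^t\in(\theta\mathbb Z)^t$ with $t_0\le t<T$, draw an independent *phase* $\omega(y^t)$, uniformly from $\{0,\theta,\dots,(T-1)\theta\}$. Call a history $y^t$ *retained* if
$$y_i\in\omega(y^{i-1})+h\mathbb Z\qquad\text{for all }t_0<i\le t.$$
Let $S$ be the set of retained paths in $B$. Each full path is retained with probability $T^{t_0-T}$. Since $T^{t_0}=e^{o(T)}$,
$$\mathbb E\,\#S\le(V/h)^Te^{o(T)}.\tag{4.2}$$

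### 4.3. Upper tree approximation

Fix the phases. Recursively, let $X_t$ be the smallest point of $\theta\mathbb Z$ strictly above $\xi_t$ for which $X^t$ is retained. Put $\overline X_t=X_t$ if $X^t$ is the beginning of a path in $S$, and $\overline X_t=+\infty$ otherwise. By Lemma 2.1(i), the law $\overline P$ of $\overline X$ is an upper tree. It has at most $1+T\,\#S$ scenarios.

A path $y\in S$ occurs exactly when $\xi_t\in[y_t-\theta,y_t)$ for $t\le t_0$ and $\xi_t\in[y_t-h,y_t)$ for $t>t_0$. Its probability is therefore
$$\overline w(y)=T^{T-t_0}p_+(y).\tag{4.3}$$
Here $p_+$ is the mass function of $\lfloor\xi+I\rfloor_\theta$. The vector $I$ is independent of $\xi$ and has independent coordinates, with $I_t=\theta$ for $t\le t_0$ and $I_t$ uniform on $\{\theta,2\theta,\dots,h\}$ for $t>t_0$.

### 4.4. Lower tree approximation

Let $J=\lfloor hW\rfloor_\theta$, and let $\kappa$ be the mass function of one coordinate of $J$. Define
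$$G=\Big\{j\in\Gamma:\ \prod_{i\le t}\kappa(j_i)\le T^{-t}e^{-\gamma t}\ \text{ for }t_0\le t\le T\Big\}.$$
Since $T\kappa(J_i)\le e^{\nu/T}k(W_i)$, the strong law of large numbers gives $\mathbb P(J\in G)\to1$. Assign to each $y\in S$ the weight
$$\underline w(y)=\frac{\mathbb P(J\in G)}{1+4\delta}\,T^{T-t_0}p_-(y).\tag{4.4}$$

**PROPOSITION 4.2.** *With probability $1-o(1)$ over the phases, the weights (4.4) sum to less than one, and giving the remaining mass to the scenario $(-\infty,\dots,-\infty)$ yields a lower tree $\underline P$.*

The proof adapts high-probability soft covering [2] to a tree. Completing a dominated density to an exact one by a remainder term is a device from exact distribution simulation [10, 21].

*Proof.* Let $\mathcal Z=\Gamma\cap(B+[0,Mh]^T)$. Its points have norm $O(\sqrt T)$, so $\#\mathcal Z=e^{O(T\log T)}$. For $z\in\mathcal Z$ and $y\in\Gamma$, put
$$\pi_z(y)=\frac{p_-(y)}{\theta^T\varphi(z)}\,\mathbb 1_B(y)\,\mathbb 1_G(z-y)\prod_{i\le T}\kappa(z_i-y_i).$$
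Write $\pi_z(y^t)$ for the sum of $\pi_z$ over all continuations of $y^t$. The estimates below are uniform in $z$ and hold for large $T$.

*Step 1: the total mass and the mass of a node.* By (4.1), for every outcome of $W$,
$$p_-(z-J)=(1+o(1))\,\theta^T\varphi(z-D).\tag{4.5}$$
The point $z$ is within distance $M\beta$ of $B$. Lemma 4.1(ii) therefore gives
$$\sum_y\pi_z(y)\le(1+o(1))\,r(z)\le1+2\delta.\tag{4.6}$$

Now let $t\ge t_0$ and $\pi_z(y^t)>0$. Use (4.5), the definition of $G$, and the inequality $\varphi(z-D)/\varphi(z)\le e^{z^\top KD}$ to get
$$\pi_z(y^t)\le2T^{-t}e^{-\gamma t}\,\mathbb E\big[e^{z^\top KD}\,\big|\,J^t=z^t-y^t\big].$$
Apply the Cauchy–Schwarz inequality to the first $t$ coordinates of $D$, and Hoeffding's lemma to the others. Since $h|Kz|=O(1)$, the conditional expectation is at most
$$\exp\big(Mh\sqrt t\,|Kz|+M^2h^2|Kz|^2/8\big)=e^{O(\sqrt t)}.$$
As $t_0\to\infty$, it follows that
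$$\pi_z(y^t)\le T^{-t}\qquad(t_0\le t\le T).\tag{4.7}$$

*Step 2: random thinning hardly increases the rescaled mass.* Define
$$H_t(z)=T^{t-t_0}\sum_{y^t\text{ retained}}\pi_z(y^t),\qquad t_0\le t\le T.$$
By (4.6), $H_{t_0}(z)\le1+2\delta$.

Condition on the phases of all histories shorter than $t$. Then $H_{t+1}(z)$ is a finite sum of independent contributions from the retained nodes $y^t$. The contribution of $y^t$ has mean $m=T^{t-t_0}\pi_z(y^t)$ and lies in $[0,Tm]$. The means add up to $H_t(z)$, and $m\le T^{-t_0}$ by (4.7).

If $H_t(z)\le4$, the squared ranges therefore add up to at most $4T^{2-t_0}$. By Hoeffding's inequality [6], the conditional probability that $H_{t+1}(z)>H_t(z)+\delta/T$ is then at most
$$\exp\big(-\delta^2T^{t_0-4}/2\big)\le e^{-T^2}.$$
Until the first such increase, $H_t(z)\le1+3\delta\le4$. A union bound over $t$ and $z$ shows that, with probability $1-o(1)$,
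$$H_T(z)\le1+3\delta\qquad\text{for all }z\in\mathcal Z.\tag{4.8}$$

*Step 3: exact domination.* Fix phases that satisfy (4.8). Let $\Delta\ge0$ be the sum of a vector distributed as $J$ given $J\in G$ and an independent uniform vector on $[0,\theta)^T$. Denote its density by $f_\Delta$.

For $u\in\mathbb R^T$, let $z=\lfloor u\rfloor_\theta$. If $z\in\mathcal Z$, then (4.1) and (4.8) give
$$\sum_{y\in S}\underline w(y)f_\Delta(u-y)=\frac{\varphi(z)H_T(z)}{1+4\delta}\le\varphi(u).\tag{4.9}$$
If $z\notin\mathcal Z$, the sum is zero. Thus the sum is at most $\varphi$ everywhere and has bounded support. Integrating shows that $\sum_y\underline w(y)<1$.

Let $\zeta$ have density proportional to $\varphi$ minus this sum. Take $Y\sim\underline P$, with $Y$, $\Delta$, and $\zeta$ independent, and set
$$\xi'_t=\begin{cases}Y_t+\Delta_t&\text{if }Y_t\text{ is finite},\\ \zeta_t&\text{if }Y_t=-\infty.\end{cases}$$
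Then $\xi'\ge Y$, and $\xi'$ has density exactly $\varphi$. Lemma 2.1(ii) applies with $\eta=(\Delta,\zeta)$. □

*Remark.* The future of $\xi'$ may depend on the current node, even given the past of $\xi'$. Such advance information is harmless in a lower tree. This is why the construction escapes the restriction of Lemma 3.2.

## 5. The gap between the two trees

**PROPOSITION 5.1.** *For fixed $\beta>0$ and $\delta\in(0,1)$, there are lower and upper trees with at most $(V/h)^Te^{o(T)}$ scenarios each and with gap at most*
$$2\Phi\Big(\Big(\frac12+\frac1e+\delta\Big)\frac\beta{2\tau}\Big)-1+4\delta+o(1).$$

*Proof.* Rounding does not increase total variation distance. By Lemma 4.1(i), applied to $I-\mathbb EI$, the law of $\xi+I$ is within $o(1)$ of the law of $\xi+\mathbb EI$. Put $d=\mathbb EI+\mu h\mathbf 1$. The formula for the distance between two translates of a Gaussian law gives
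$$d_{TV}(p_+,p_-)\le2\Phi\big(\tfrac12\sqrt{d^\top Kd}\big)-1+o(1).$$
We have $|d-(\frac12+\mu)h\mathbf 1|\le h\sqrt{t_0}+\theta\sqrt T\to0$. By (3.1), it follows that
$$d_{TV}(p_+,p_-)\le2\Phi\Big(\Big(\frac12+\mu\Big)\frac\beta{2\tau}\Big)-1+o(1).\tag{5.1}$$

Consider the overlap $\Omega=\sum_{y\in S}\min\{\underline w(y),\overline w(y)\}$, which lies in $[0,1]$ for all phases. Average over the phases, using (4.3), (4.4), and $p_-(B)\to1$:
$$\mathbb E\,\Omega\ge\frac{\mathbb P(J\in G)}{1+4\delta}\sum_{y\in B}\min\{p_-(y),p_+(y)\}\ge1-d_{TV}(p_+,p_-)-4\delta-o(1).$$

With probability $1-o(1)$, the conclusion of Proposition 4.2 holds and, by Markov's inequality, $\#S\le T\,\mathbb E\,\#S$. Since $\Omega$ is bounded, some phases with both properties satisfy $\Omega\ge\mathbb E\,\Omega-o(1)$. For these phases, (4.2) gives the size of the trees. By Lemma 2.1(iii), their gap is at most $1-\Omega$. Now apply (5.1) and $\mu\le1/e+\delta$. □

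*Proof of Theorem 1.1.* Let
$$\beta^*=\frac{2\tau\,\Phi^{-1}((1+\epsilon)/2)}{1/2+1/e}.$$
If $\beta>\beta^*$, Proposition 3.4 gives $N_T(P,\epsilon)>(V\sqrt T/\beta)^T$ for large $T$. If $\beta<\beta^*$, Proposition 5.1 with small $\delta$ gives $N_T(P,\epsilon)\le(V\sqrt T/\beta)^Te^{o(T)}$. The limit in (1.3) therefore exists and equals $V/\beta^*$, which is the stated value.

The assertion on rounding down follows in the same way from the second part of Proposition 3.4. □

## 6. Case study: Autoregressive demand

Suppose that demand is $\exp(\xi_t)$, where $\xi_t=\rho\,\xi_{t-1}+Z_t$ is stationary, $|\rho|<1$, and the $Z_t$ are independent standard normal variables. The exponential change of scale does not affect $N_T$. Here $\sigma=1$ and $\tau=1/(1-\rho)$, so $\sigma/\tau=1-\rho$. Table 6.1 evaluates Theorem 1.1.

TABLE 6.1. *Asymptotic values of $N^{1/T}/\sqrt T$ for $\epsilon=0.1$, to two decimals.*

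| $\rho$ | Optimal trees | Lower bound for rounding down |
|---|---|---|
| $-0.5$ | 21.41 | 24.67 |
| $0$ | 14.27 | 16.44 |
| $0.5$ | 7.14 | 8.22 |
| $0.9$ | 1.43 | 1.64 |

The process is totally monotone exactly when $\rho\ge0$. For $\rho<0$ and large $T$, it needs more scenarios than any totally monotone process.

Without total monotonicity there is no universal constant at all. The moving average $\xi_t=Z_t-\vartheta Z_{t-1}$, $0<\vartheta<1$, satisfies Assumption G with $\sigma/\tau=1/(1-\vartheta)$, which is unbounded as $\vartheta\uparrow1$.

## 7. Conclusions

For scalar data and bounded monotone costs, we have found the exact asymptotic branching that guaranteed first-order bounds require. The result covers each Gaussian process satisfying Assumption G, and the worst case over totally monotone processes. For independent uniform data, equal cells need branching of order $T$. Squared-sine cells reduce this to the optimal order $\sqrt T$, but no stagewise rounding attains the optimal constant.

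The optimal trees are obtained by a random choice, and their guarantee is asymptotic in $T$. Our lower bounds concern trees that are valid for a whole class of costs. They do not apply to trees designed for a single cost, or to the convex-order bounds of [3, 13].
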